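# A Short Proof that STRSAGA Is Risk-Competitive on Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Jothimurugesan, Tahmasbi, Gibbons and Tirthapura that the streaming data algorithm STRSAGA is risk-competitive with the offline algorithm DYNASAGA. One potential function controls the whole run, and one exponential moment handles all of their arrival distributions. We obtain their competitive ratios, time thresholds and success probabilities. We also specify the learning rate, which they leave open, and show that no constant rate works.

## 1 Introduction

We study a learner that must keep a model up to date while training points arrive, possibly in bursts, and that can compute only $\rho$ gradients per time step. STRSAGA [JTGT18] holds new points in a buffer, admits them gradually to an effective sample, and runs SAGA on that sample. The main result of [JTGT18] is that its sub-optimality stays within a constant factor of the statistical accuracy available to an offline algorithm with the same budget.

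The original proof follows the empirical risk minimizer as it moves. It combines a convergence rate for SAGA, a charge for each change of sample, and a two-parameter recurrence, all from [DLH16]. Eight tail estimates then deal with the arrival distributions.

**Contributions.** We measure progress from the *distributional* risk minimizer, which never moves, and we measure stored gradients from *zero*, where every new entry starts. Admitting a point changes neither quantity. A single one-step inequality (Lemma 2) therefore covers the whole run, whatever the arrivals. For random arrivals, we compare the two halves of the stream directly, with one use of Markov's inequality (Lemma 4). No convergence theorem for SAGA or DYNASAGA is used.

The original statements need care in three places. Appendix A, on which the proof does not depend, shows that each point is necessary.

- The learning rate cannot be constant. We use $1/(6L+\mu|T|/3)$, where $T$ is the effective sample.
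- Lemma 3 of [JTGT18] has an asymptotic form, which is used for competitiveness, and an explicit form. We prove the first in full and the second beyond a threshold that depends only on the condition number. Without a threshold, the explicit form is false.
- When the statistical error bound is $c/n$, the stated constants require reading it as a uniform convergence bound. This is also the reading on which the original proof relies, through [DLH16].

## 2 Related work

SAGA is due to Defazio, Bach and Lacoste-Julien [DBLJ14], who use rates of order $1/(L+\mu n)$ on $n$ points. Hofmann et al. [HLLM15] simplified its potential function. The algebra in our Lemma 2, including the constants $4$ and $6L$, follows the now standard proof for a fixed sample [GHR20, FL26]. What we change is the centering of both terms, which lets the sample grow. SAGA with decreasing rates on a fixed sample is studied in [FBG24].

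DYNASAGA [DLH16] is the closest earlier work on growing samples. Its recurrence assumes that each step contracts the expected sub-optimality itself, and its authors note that this is stronger than what they prove for SAGA. Indeed, stale gradients can move SAGA away from an exact minimizer [FL26]. The analysis in [JTGT18] inherits this assumption, and ours does not need it. Online SAGA [CMW+17] is also analyzed by passing from one sample size to the next.

We borrow two devices from the analysis of SGD: measuring noise only at the optimum [MB11, GG23], and weighting squared distances by a polynomial in time [LJSB12].

## 3 Model and preliminaries

Data points are drawn independently from a fixed distribution, and independently of the arrival schedule. Let $\mathcal S_i$ be the $n_i$ points that have arrived by time step $i$. A point $x$ has loss $f_x:\mathbb R^d\to\mathbb R$. The risk $\mathcal R=\mathbb E f_x$ has minimizer $w^*$. For a sample $U$, the average loss $\mathcal R_U$ has minimizer $w_U^*$, and
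$$\mathrm{SUBOPT}_U(w)=\mathcal R_U(w)-\mathcal R_U(w_U^*).$$
Expected sub-optimality is taken over the data and the algorithm's draws, with the arrival schedule fixed.

As in [JTGT18], the losses are convex with $L$-Lipschitz gradients, empirical risks are $\mu$-strongly convex, and $\kappa=L/\mu$ is bounded. Almost every $f_x$ is then $\mu$-strongly convex. (If the defining inequality failed at some rational pair of points with positive probability, it would fail for all members of a sample at once with positive probability.) For any $\mu$-strongly convex $F$ with $L$-Lipschitz gradient, minimizing the quadratic upper and lower bounds at $w$ gives
$$\frac{\|\nabla F(w)\|^2}{2L}\le F(w)-\min F\le\frac{\|\nabla F(w)\|^2}{2\mu}.\tag{1}$$

Let $\mathcal H(n)=cn^{-\alpha}$ with $1/2\le\alpha\le1$. For samples $U$ of size $n$, it can bound the statistical error in two senses:
$$\mathbb E\,\mathcal R(w_U^*)-\mathcal R(w^*)\le\mathcal H(n),\tag{S}$$
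$$\mathbb E\sup_w|\mathcal R(w)-\mathcal R_U(w)|\le\mathcal H(n).\tag{U}$$
The text of [JTGT18] describes (S), while its proofs invoke Theorem 3 of [DLH16], which assumes (U). Condition (U) implies (S), because $\mathbb E\,\mathcal R_U(w_U^*)\le\mathbb E\,\mathcal R_U(w^*)=\mathcal R(w^*)$. We assume (S) throughout.

The starting point $w_0$ is independent of the data, and we treat it as fixed. Put
$$\Delta=\mathcal R(w_0)-\mathcal R(w^*),\qquad \gamma=\frac{\mathbb E\|\nabla f_x(w^*)\|^2}{2\mu}.$$

**Lemma 1.** *We have $\gamma\le\kappa^2c$, and for a sample $U$ of size $n$,*
$$\mathbb E\,\mathrm{SUBOPT}_U(w^*)\le\gamma/n.$$
*If (U) holds with $\alpha>1/2$, then $\gamma=0$.*

*Proof.* By smoothness and strong convexity,
$$\|\nabla f_x(w^*)\|^2\le L^2\|w^*_{\{x\}}-w^*\|^2\le\frac{2L^2}{\mu}\big(\mathcal R(w^*_{\{x\}})-\mathcal R(w^*)\big).$$
So (S) with $n=1$ gives $\gamma\le\kappa^2c$. The gradients $\nabla f_x(w^*)$ are independent with mean zero. Hence $\mathbb E\|\nabla\mathcal R_U(w^*)\|^2=2\mu\gamma/n$, and (1) gives the second claim.

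For fixed $w$, the variable $f_x(w)-f_x(w^*)$ has finite variance, by smoothness and $\gamma<\infty$. Under (U) with $\alpha>1/2$, its sample mean has expected error at most $2\mathcal H(n)=o(n^{-1/2})$. The central limit theorem forces the variance to be zero. Applying this to all rational $w$ shows that $f_x-\mathcal R$ is almost surely a constant function, so $\gamma=0$. ∎

## 4 STRSAGA: one potential for the whole stream

The buffer and the effective sample $T$ start empty. We take $\rho\ge2$, since otherwise no point is ever admitted.

> **Algorithm 1** (STRSAGA [JTGT18], one time step). Append the new arrivals to the buffer. For $j=1,\dots,\rho$:
>
> 1. If $j$ is even and the buffer is nonempty, move its oldest point $x$ to $T$ and set $a_x=0$.
> 2. If $T$ is nonempty, draw $p$ uniformly from $T$. With $g=\nabla f_p(w)$ and $A=\frac1{|T|}\sum_{x\in T}a_x$, perform the *update*
> $$w\leftarrow w-\eta\,(g-a_p+A),\qquad a_p\leftarrow g.$$

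We use the learning rate $\eta=1/(6L+\mu|T|/3)$.

Let $w_i$ and $T_i$ be the model and the effective sample after time step $i$, and let $t_i=|T_i|$. The offline algorithm DYNASAGA($\rho$) enters only through its effective sample size $t_i^D=\min\{n_i,\rho i/2\}$.

**Definition 1** [JTGT18]**.** At time $i$, STRSAGA is *$k$-sample-competitive* if $t_i\ge k\,t_i^D$. It is *$C$-risk-competitive* if $\mathbb E\,\mathrm{SUBOPT}_{\mathcal S_i}(w_i)\le C\,\mathcal H(t_i^D)$.

The following theorem collects the guarantees of Lemmas 3, 4 and 6–9 of [JTGT18].

**Theorem 1.** *Assume (U), or assume only (S) and $\alpha<1$. At times with $t_i\ge1$:*

1. *For every arrival schedule, $\mathbb E\,\mathrm{SUBOPT}_{T_i}(w_i)\le(1+o(1))\mathcal H(t_i)$.*
2. *If STRSAGA is $k$-sample-competitive, it is $k^{-\alpha}(2+o(1))$-risk-competitive.*

*Now let the numbers of arrivals per time step be independent copies of a variable $N$ with mean $\lambda>0$ and variance $\sigma^2$, belonging to a row of the table below.*

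3. *At any time $i>\tau\ln(1/\epsilon)$, with probability at least $1-\epsilon$ over the arrivals, STRSAGA is $6^\alpha(2+o(1))$-risk-competitive.*

| Arrival distribution | $\tau$ |
|---|---|
| Maximum $M$ (skewed or general) | $16M/\lambda$ |
| Bernstein's condition: $\lvert\mathbb E(N-\lambda)^j\rvert\le\frac12 j!\,\sigma^2b^{j-2}$ for $j\ge3$ | $\max\left\{16\frac{\sigma^2}{\lambda^2}+\frac83,\ 2\left(\frac{\sigma^2}{\lambda^2}+\frac b\lambda\right)\right\}$ |
| Poisson | $16/\lambda$ |

*The term $o(1)$ tends to zero as $t_i\to\infty$, uniformly in $\rho$, $\epsilon$ and the arrivals.*

The original has $6^\alpha$ for skewed arrivals and $8^\alpha$ in the other cases.

**Analysis of STRSAGA.** Fix the arrival schedule and number the updates $r=1,2,\dots$ across all time steps. Update $r$ uses a sample of deterministic size $m_r$ and produces the iterate $u_r$. Set $m_0=0$, $u_0=w_0$ and
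$$s_r=m_r+18\kappa,\qquad \eta_r=\frac1{6L+\mu m_r/3}=\frac3{\mu s_r}.$$
Note that $s_r-s_{r-1}\in\{0,1\}$. Using the stored gradients after update $r$, define
$$e_r=\mathbb E\|u_r-w^*\|^2,\qquad q_r=\mathbb E\sum_{x\in T}\|a_x\|^2,\qquad \Psi_r=\frac{e_r}{\eta_r^2}+4q_r.$$

**Lemma 2.** *For every $r\ge1$,*
$$\Psi_r\le\Big(1-\frac1{2s_r}\Big)\Psi_{r-1}+13L\gamma.$$

*Proof.* Write $T,m,s,\eta$ for the values in update $r$, and let $u=u_{r-1}$. A newly admitted point has $a_x=0$, so $\mathbb E\sum_{x\in T}\|a_x\|^2=q_{r-1}$ just before the update. Put
$$D=\mathbb E[\mathcal R_T(u)-\mathcal R_T(w^*)],\qquad G=\mathbb E\,\frac1m\sum_{x\in T}\|\nabla f_x(u)\|^2.$$
We have $\mathcal R_T(u)\ge\min\mathcal R_T$, and (1) gives
$$\|\nabla f_x(u)\|^2\le2L\big[f_x(u)-f_x(w^*)+\mathrm{SUBOPT}_{\{x\}}(w^*)\big].$$
Both inequalities hold pointwise, so the dependence of $u$ on $T$ is harmless. Lemma 1, for sizes $m$ and $1$, gives
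$$D\ge-\gamma/m,\qquad G\le2L(D+\gamma).\tag{2}$$

Given the data and the earlier draws, $a_p$ has mean $A$. Thus the direction $v=\nabla f_p(u)-(a_p-A)$ has conditional mean $\nabla\mathcal R_T(u)$, and $\mathbb E\|v\|^2\le2G+2q_{r-1}/m$. Strong convexity gives
$$\mathbb E\langle\nabla\mathcal R_T(u),u-w^*\rangle\ge D+\tfrac\mu2e_{r-1}.$$
Expanding $\|u-\eta v-w^*\|^2$, and noting that one uniformly chosen stored gradient is replaced, we get
$$e_r\le(1-\eta\mu)e_{r-1}-2\eta D+2\eta^2\Big(G+\frac{q_{r-1}}m\Big),\qquad q_r=\Big(1-\frac1m\Big)q_{r-1}+G.$$
Since $\eta\mu=3/s$,
$$\Psi_r\le\Big(1-\frac3s\Big)\frac{e_{r-1}}{\eta^2}+\Big(1-\frac1{2m}\Big)4q_{r-1}+\Big(6G-\frac{2D}\eta\Big).$$
We have $1-3/s\le(1-1/s)^3$, $\ (1-1/s)/\eta\le1/\eta_{r-1}$ and $m\le s$. So the first two terms sum to at most $(1-\frac1{2s})\Psi_{r-1}$. By (2) and $2/\eta=12L+2\mu m/3$, the last term is at most
$$12L\gamma-\tfrac23\mu mD\le12L\gamma+\tfrac23\mu\gamma\le13L\gamma.\qquad∎$$

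**Lemma 3.** *If $t=t_i\ge1$, then for both $U=T_i$ and $U=\mathcal S_i$,*
$$\mathbb E\,\mathrm{SUBOPT}_U(w_i)\le\frac{236\,\kappa^2\gamma}{t}+\frac{3000\,\kappa^{7/2}\Delta}{t^{5/2}}.\tag{3}$$

*Proof.* Since $s_r\ge s_{r-1}$, Lemma 2 gives
$$\Psi_r-26L\gamma s_r\le\Big(1-\frac1{2s_r}\Big)\big(\Psi_{r-1}-26L\gamma s_{r-1}\big).$$
Iterate up to the last update $r$ of time step $i$. Each sample size $1,\dots,t$ occurs at least once, so the product of the factors is at most
$$\exp\Big(-\frac12\sum_{m=1}^t\frac1{m+18\kappa}\Big)\le\sqrt{19\kappa/t}.$$
Hence $\Psi_r\le26L\gamma s_r+\sqrt{19\kappa/t}\,\Psi_0$. Multiplying by $L\eta_r^2$, and using $q_0=0$ and $e_0\le2\Delta/\mu$,
$$Le_r\le\frac{234\kappa^2\gamma}t+\sqrt{\frac{19\kappa}t}\Big(\frac{18\kappa}t\Big)^2\,2\kappa\Delta.$$

For every $w$, smoothness, Young's inequality and (1) give
$$\mathcal R_U(w)-\mathcal R_U(w^*)\le\frac{\|\nabla\mathcal R_U(w^*)\|^2}{2L}+L\|w-w^*\|^2\le\mathrm{SUBOPT}_U(w^*)+L\|w-w^*\|^2.$$
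Since $|U|\ge t$, Lemma 1 yields $\mathbb E\,\mathrm{SUBOPT}_U(w_i)\le2\gamma/t+Le_r$, and (3) follows. ∎

*Proof of Theorem 1, parts 1 and 2.* Write the right side of (3) as $\delta(t)\mathcal H(t)$. If $\alpha<1$, then $\delta(t)\to0$. If $\alpha=1$ and (U) holds, then $\gamma=0$, and again $\delta(t)\to0$. Taking $U=T_i$ proves part 1. Taking $U=\mathcal S_i$ proves part 2, because $t_i\ge kt_i^D$ implies $\mathcal H(t_i)\le k^{-\alpha}\mathcal H(t_i^D)$. ∎

**Discussion.** The proof gives $\delta(t_i)=o(1)$ in place of the factors $1+o(1)$ and $2+o(1)$. This does not mean that STRSAGA beats the offline algorithm, since Definition 1 compares it with the upper bound $\mathcal H$.

The explicit form of Lemma 3 in [JTGT18] is
$$\mathbb E\,\mathrm{SUBOPT}_{T_i}(w_i)\le\mathcal H(t_i)+2\Delta\kappa^3/t_i^2.\tag{4}$$
Under (U), this follows term by term from (3) and Lemma 1 once $t_i\ge3\cdot10^6\kappa^8$. We have not optimized the threshold.

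Lemma 1 shows that (U) is very restrictive when $\alpha>1/2$, which is why we also cover (S). If only (S) holds and $\alpha=1$, then $\delta(t)\le236\kappa^4+o(1)$, so STRSAGA is still $O(1)$-risk-competitive. Appendix A shows that the ratio must then depend on $\kappa$.

## 5 Competitive analysis of STRSAGA under random arrivals

STRSAGA is sample-competitive unless the second half of the stream brings far more points than the first. We bound the probability of that event directly.

**Lemma 4.** *For each arrival distribution in Theorem 1, $t_i\ge t_i^D/6>0$ with probability at least $1-e^{-i/\tau}$.*

*Proof.* Let $h=\lceil i/2\rceil$. Time steps $h,\dots,i$ offer at least $\lfloor\rho/2\rfloor\,i/2\ge\rho i/6$ chances to admit a point. Either all are used, or the buffer is empty at one of them. Hence $t_i\ge\min\{\rho i/6,\,n_h\}$, and it suffices to bound $\Pr[6n_h\le n_i]$.

Put $\theta=4/(5\lambda\tau)$. In every row of the table $\sigma^2\le\lambda^2\tau/16$; for the first row, use $\mathbb EN^2\le M\lambda$. Thus $\theta^2\sigma^2\le1/(25\tau)$. We check below that
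$$\mathbb E\,e^{z(N-\lambda)}\le e^{z^2\sigma^2}\qquad\text{for }z\in\{\theta,-5\theta\}.\tag{5}$$
It follows that $\mathbb Ee^{\theta N}\le e^{1/\tau}$ and $\mathbb Ee^{-5\theta N}\le e^{-3/\tau}$. By Markov's inequality and independence,
$$\Pr[6n_h\le n_i]\le\mathbb E\,e^{\theta(n_i-n_h)-5\theta n_h}\le e^{(i-4h)/\tau}\le e^{-i/\tau}.$$

To check (5), we use $e^y\le1+y+y^2$ for $y\le3/2$. In particular, (5) holds whenever $z(N-\lambda)\le3/2$ almost surely. In the first two rows $\tau\ge8/3$, so $-5\theta(N-\lambda)\le4/\tau\le3/2$, and only $z=\theta$ remains.

**Bounded maximum.** Here $\theta(N-\lambda)\le\theta M=1/20$.

**Bernstein's condition.** Here $\theta b\le2/5$, so the exponential series gives
$$\mathbb Ee^{\theta(N-\lambda)}\le1+\tfrac12\theta^2\sigma^2\sum_{j\ge0}(\theta b)^j\le e^{\theta^2\sigma^2}.$$

**Poisson arrivals.** Here $\theta=1/20$ and $\sigma^2=\lambda$. For both values of $z$, $\mathbb Ee^{z(N-\lambda)}=e^{\lambda(e^z-1-z)}\le e^{\lambda z^2}$. ∎

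Part 3 of Theorem 1 follows from Lemma 4 and part 2 with $k=1/6$. This completes the proof.

## 6 Conclusion

The competitiveness of STRSAGA can be proved without tracking the empirical risk minimizer. With the iterate centered at $w^*$ and the stored gradients at zero, one SAGA calculation gives an $O(1/t_i)$ bound for every arrival schedule. One exponential moment then compares $t_i$ with the offline sample size.

## A Why the three qualifications are necessary

Call nonnegative rates $(\eta_r)$ *prescribed* if they depend only on $L$, $\mu$, $\mathcal H$, $\rho$ and the arrival schedule. Parts (b) and (c) below make no claim about rates tuned to the individual instance or to the observed data.

**Lemma 5.**

- *(a) There is an instance satisfying (U) on which the expected sub-optimality does not tend to zero for any constant rate $\eta>0$.*
- *(b) For large $\kappa$, no prescribed rates give (4) at all times on all instances satisfying (U).*
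- *(c) For large $\kappa$, suppose prescribed rates give $\mathbb E\,\mathrm{SUBOPT}_{T_i}(w_i)\le B\,\mathcal H(t_i)$ eventually, on all instances satisfying (S) with $\mathcal H(n)=1/n$. Then $B=\Omega(\kappa)$.*

*Proof.* Let $x$ be uniform on $[0,2\pi)$, let $L=3$ and $\mu\le\nu\le1$, and take
$$f_x(y,z)=y^2+\sin(y+x)+\tfrac\nu2z^2,\qquad w_0=(0,z_0).$$
Then $\mathcal R=y^2+\nu z^2/2$ and $\Delta=\nu z_0^2/2$. Let $\zeta_U$ be the length of the average of $(\cos x,\sin x)$ over $U$, so that $\mathbb E\zeta_U^2=1/|U|$. Both $\mathcal R_U-\mathcal R$ and its derivative are bounded by $\zeta_U$ in absolute value. Hence $w_U^*=(y_U,0)$ with $|y_U|\le\zeta_U/2$. So (U) holds with $\mathcal H(n)=n^{-1/2}$, and (S) holds with $\mathcal H(n)=1/n$.

Let $\rho=2$, with one arrival per time step. Then $m_r=\lceil r/2\rceil$, and time step $t$ ends with update $r=2t-1$. Let $E_t$ be the expected sub-optimality at that time, and let $b_r=\mathbb Ey_r^2$. The sub-optimality is at least $\frac12(y-y_T)^2+\frac\nu2z^2$. Unbiasedness gives $\mathbb Ez_r=z_0\prod_{j\le r}(1-\nu\eta_j)$. Therefore, for $r=2t-1$,
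$$b_r\le4E_t+\frac1t,\qquad E_t\ge\Delta\prod_{j\le r}(1-\nu\eta_j)^2.\tag{6}$$

**Unvisited points.** With $m=m_r$, the $j$th point escapes all draws before update $r$ with probability at least $\prod_{l=j}^m(1-1/l)^2=((j-1)/m)^2$. Averaging over $j$, update $r$ draws an unvisited point with probability at least $1/4$ once $m\ge6$.

Such a point is independent of the iterate and the stored gradients. So the first coordinate of the direction has conditional variance $1/2$ on this event. Also $y\,\partial_y\mathcal R_T\le\frac52y^2+\frac12\zeta_T^2$. Thus, for $r\ge11$,
$$b_r\ge\frac{\eta_r^2}8,\qquad b_r-b_{r-1}\ge\frac{\eta_r^2}8-\eta_r\Big(5b_{r-1}+\frac1{m_r}\Big).\tag{7}$$
For a constant rate, (6) and (7) give $\liminf E_t\ge\eta^2/32$. This proves (a).

**Accuracy forces small rates.** Suppose $E_t\le Bt^{-\beta}$ for all large $t$, where $B\ge1$ and $\beta\in\{1/2,1\}$. All implied constants below are absolute.

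For large odd $r$, (6) gives $b_r=O(Br^{-\beta})$. Then (7) gives $\eta_r\le1/10$ and $b_{r-1}\le2b_r+1/m_r$. So $b_r=O(Br^{-\beta})$ for all large $r$, and $\eta_r\to0$. By (7) and Young's inequality,
$$b_r-b_{r-1}\ge\eta_r^2/16-O(B^2r^{-2\beta}).$$
Summing over $K<r\le2K$ gives $\sum\eta_r^2=O(B^2K^{1-2\beta})$. By Cauchy–Schwarz, for large $K$,
$$\sum_{K<r\le2K}\eta_r=O(BK^{1-\beta}).\tag{8}$$

**Part (b).** Taking $z_0=0$ in (4) gives $E_t\le t^{-1/2}$ for every $t$. The thresholds above are then absolute. So there is an absolute $r_0$ such that $\eta_r\le1/2$ and $\sum_{r_0<j\le r}\eta_j=O(\sqrt r)$ for all $r>r_0$.

Consider $\nu=4^l\mu$ for $l=0,\dots,r_0$. These values are at most $1$ when $\kappa$ is large. Each $j\le r_0$ has $\nu\eta_j\in(1/2,3/2)$ for at most one of them, so we can choose $\nu$ for which no $j\le r_0$ does. At $t=\lceil\kappa^2\rceil$, (6) gives
$$E_t\ge\Delta\,4^{-r_0}e^{-O(\nu\sqrt t)}\ge c_0\Delta$$
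for an absolute $c_0>0$. But (4) asserts $E_t\le1+2\Delta/\kappa$. These bounds conflict when $\kappa$ and $z_0$ are large.

**Part (c).** We may assume $B\ge1$. Take $z_0=1$, and choose $\nu\in[\mu,2\mu]$ with $\nu\eta_j\ne1$ for all $j$. By (8) with $\beta=1$, the sum $\sum_{j\le r}\eta_j$ is at most $O(B\log r)$ plus a term independent of $r$. Then (6) gives $E_t\ge c_1t^{-O(B\mu)}$ for some $c_1>0$ and all large $t$. Since $E_t\le B/t$ eventually, we get $B\mu=\Omega(1)$, that is, $B=\Omega(\kappa)$. ∎
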